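# The Asymmetry of Shape Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution regression (DR) models a conditional distribution one cutoff at a time, and quantile regression (QR) one quantile level at a time. We show that they pose very different statistical problems. Error is measured by the Kolmogorov distance between the estimated and the true conditional distribution, averaged over the covariates. If the outcome is conditionally continuous and its conditional quantiles lie in a class of pseudo-dimension $d$, such as a linear model with $d$ regressors, we construct an estimator with expected error at most $C\sqrt{d/n}\,(\ln n)^2$. The constant is universal, and nothing is assumed about the covariate distribution, densities or tails. For linear models the rate is optimal up to logarithms. DR has no such guarantee. In a logit model with an intercept, a continuous regressor and unrestricted coefficients, the minimax error over covariate distributions and coefficient curves is at least $1/2$ at every sample size. For convex classes that contain zero and have a free intercept, we determine exactly when uniformly consistent estimation is possible: QR needs finite linear dimension, and logit DR needs finite threshold dimension at every margin. Finally, for every conditional distribution with a positive continuous density and square integrable regressors, correctly specified linear logit or probit DR has integrated asymptotic variance at least as large as correctly specified, density-weighted linear QR with the same number of regressors.

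KEYWORDS: Distribution regression; quantile regression; Dvoretzky–Kiefer–Wolfowitz inequality; minimax risk; asymptotic relative efficiency.

JEL CLASSIFICATIONS: C13, C14, C21, C25.

## 1 Introduction

Without covariates, the shape of a distribution can always be learned at the parametric rate. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), the Kolmogorov error of the empirical distribution function is of order $n^{-1/2}$ at most, whatever the population. With covariates a model is needed, and two are in common use. Distribution regression (Foresi and Peracchi 1995; Chernozhukov, Fernández-Val and Melly 2013) restricts the conditional distribution function (CDF) $F(y\mid x)$ as a function of $x$ at each cutoff $y$. Quantile regression (Koenker and Bassett 1978) restricts the conditional quantile function (CQF) $Q(p\mid x)$ as a function of $x$ at each level $p$.

Leorato and Peracchi (2015) compare the direct estimators from the two approaches with the indirect estimators obtained by inversion. At a fixed regular distribution they find that inversion costs nothing in either direction. From calculations near the linear location model, following Koenker, Leorato and Peracchi (2013), they also conclude that QR generally has the smaller integrated variance. Their analysis raises two questions. Does either model, on its own, make the whole conditional distribution estimable? And does the advantage of QR extend beyond the location model?

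Our main result, Theorem 1, is a conditional counterpart of the Dvoretzky–Kiefer–Wolfowitz bound. For a continuous outcome, a quantile model of finite pseudo-dimension is enough to estimate the CDF at the parametric rate, up to logarithms. The bound holds simultaneously for all $y$, on average over $x$, and it tolerates small misspecification. Theorem 2 characterizes the convex models with an intercept in which uniformly consistent estimation is possible. The conditions for QR and DR differ, and linear DR with a continuous regressor fails its condition. Theorem 3 shows that the asymmetry is not confined to worst cases. With efficient weights for QR, and with variances integrated over quantile levels, the ranking seen in the location model holds at every conditional distribution with a positive continuous density.

Existing theory for the inverted QR process requires smooth densities and regular designs; see Chernozhukov, Fernández-Val and Galichon (2010), Chao, Volgushev and Cheng (2017) and, for the QR process with many regressors, Belloni et al. (2019). Barber et al. (2021) and Duchi (2025) give distribution-free coverage guarantees at one level, averaged over specified groups or weights. Zhang, Makur and Azizzadenesheli (2022) give finite-sample bounds when the CDF is a linear combination of known conditional distribution functions. In our models, the dependence on $y$ or $p$ is left free. Kato and Sasaki (2026) find an asymmetry for one functional: under smoothness conditions, the unconditional quantile partial effect is root-$n$ estimable in the QR model but irregular in the DR model.

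The data are $n\ge2$ independent copies of $(X,Y)$, with $X$ in a measurable space $\mathscr X$ and $Y$ real. We write $P$ for their law, $P_n$ for the empirical measure, $\mu$ for the law of $X$ and $\Lambda$ for the logistic distribution function. Function classes are assumed to satisfy the usual measurability conditions of empirical process theory.

Section 2 defines the loss and the models. Section 3 presents the new indirect estimator. Section 4 compares the two approaches, and Section 5 concludes. Proofs are in the Appendix.

## 2 Loss and models

For an estimator $\hat F$, let
$$\Delta(x)=\sup_y|\hat F(y\mid x)-F(y\mid x)|.$$
This loss treats the CDF and the CQF alike. If $F(\cdot\mid x)$ is continuous and $\hat F(\cdot\mid x)$ is a distribution function with quantile function $\hat Q$, then
$$\Delta(x)=\sup_{0<p<1}|F(\hat Q(p\mid x)\mid x)-p|.$$
So $\Delta(x)$ is also the largest conditional coverage error of the estimated quantiles. The minimax risk of a model $\mathscr P$ is
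$$R_n(\mathscr P)=\inf_{\hat F}\ \sup_{P\in\mathscr P}\ \mathbb E\int\Delta\,d\mu .$$
We call $\mathscr P$ *learnable* if $R_n(\mathscr P)\to0$. In both models below, $\mu$ is arbitrary.

### 2.1 The DR model

Given a class $\mathscr H$ of real functions on $\mathscr X$, the model $\mathscr D(\mathscr H)$ consists of the laws that satisfy:

**A.1:** There are functions $h_y\in\mathscr H$, $y\in\mathbb R$, such that, for all $x$ in a set $\mathscr X_0$ of probability one, $F(\cdot\mid x)$ is continuous and $F(y\mid x)=\Lambda(h_y(x))$ for all $y$.

### 2.2 The QR model

Given a class $\mathscr S$ of real functions on $\mathscr X$, we use two assumptions.

**B.1:** The class $\mathscr S$ has pseudo-dimension at most $d$, where $d\geq 1$. That is, the sets $\{(x,y):y\le s(x)\}$, $s\in\mathscr S$, have VC dimension at most $d$.

**B.2:** For some $\varepsilon\in[0,1]$ and every $p\in(0,1)$, there is $q_p\in\mathscr S$ with $|F(q_p(X)\mid X)-p|\le\varepsilon$ almost surely.

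Assumption B.1 holds for every subset of a $d$-dimensional linear space, and for many nonlinear parametric models. We write $\mathscr Q(\mathscr S)$ for the laws satisfying B.2 with $\varepsilon=0$. This is the correctly specified QR model for a conditionally continuous outcome.

A positive $\varepsilon$ allows misspecification. It covers, for example, the contamination model in Appendix A of Leorato and Peracchi (2015), where at each $x$ a fraction $\varepsilon$ of the outcomes comes from another distribution.

## 3 Indirect estimators

### 3.1 Level-by-level estimation

The rearranged Koenker–Bassett estimator is not uniformly consistent. Let $s(x)=\gamma x$ and $Y=XU$, with $U$ continuous and independent of $X$. Let $X=n^2$ with probability $1/n$ and $X=1$ otherwise. With probability at least $1/e$, exactly one $X_i$ is large, and then $\hat\gamma(p)=U_i$ for all $p\in[1/n,1-1/n]$. The estimated CDF has an atom of mass at least $1-2/n$, so $\Delta\ge1/2-1/n$.

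Reweighting would repair this example, but there is a deeper obstacle: root-$n$ accuracy at every level does not imply root-$n$ accuracy in $\Delta$. Let $X$ be uniform on $\{1,\dots,N\}$, with regressors $(1,x,x^2)$. Set $Q(0\mid x)=0$ and
$$\partial_pQ(p\mid x)=(x-j)^2+N^{-1/2}\qquad\text{for }(j-1)/N<p<j/N.$$
Let $\zeta(p)$ be half the distance from $p$ to the nearest multiple of $1/N$. Then $\tilde Q=Q+N^{-1/2}\zeta$ is another CQF in the model.

In the $j$th window of levels, the coverage error of $\tilde Q$ equals $\zeta(p)$ at $x=j$ and is at most $N^{-1/2}\zeta(p)$ elsewhere. With $n=N^3$, its root mean square coverage error is therefore below $n^{-1/2}$ at every level. Yet $\Delta(x)=n^{-1/3}/4$ at every $x$. Different levels fail at different covariate values, so we tie the levels together.

### 3.2 The band estimator

Let $L=\lceil\log_2n\rceil$ and $G_k=\{j2^{-k}:0\le j\le2^k\}$. A *dyadic interval* is an interval $[p,p']$ between consecutive points of some $G_k$, $1\le k\le L$. Fix $\alpha\in(0,1)$ and put
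$$\eta=2\sqrt{\frac{(4d+8)\ln(2n+1)+\ln(8/\alpha)}{n}}.$$

A *candidate* is a family $(s_p)_{p\in G_L}$ with $s_0=-\infty$, $s_1=+\infty$ and all other $s_p$ in $\mathscr S$. For a dyadic interval $[p,p']$ and functions $a,b\in\mathscr S$, define
$$B=\{(x,y):s_p(x)<y\le s_{p'}(x)\},\qquad W=\{(x,y):s_p(x)\le a(x),\ b(x)\le s_{p'}(x)\}.$$
The set $B$ is a band between two fitted quantiles. The set $W$ selects the covariate values at which this band reaches down to $a$ and up to $b$. The band should contain about a fraction $p'-p$ of the observations in $W$. The *slack* of the candidate is the smallest $\kappa\ge0$ such that
$$\sqrt{P_n(W\cap B)}\le\sqrt{(p'-p+\kappa)\,P_n(W)}+2\eta \tag{1}$$
for all dyadic intervals and all $a,b\in\mathscr S$.

Let $(\hat s_p)$ be a candidate of smallest slack. One exists because the slack takes finitely many values. We then remove crossings from coarse to fine. Set $\bar s_0=-\infty$ and $\bar s_1=+\infty$. For $k=1,\dots,L$ and $p\in G_k\setminus G_{k-1}$, let
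$$\bar s_p=\operatorname{median}\big(\bar s_{p-2^{-k}},\ \hat s_p,\ \bar s_{p+2^{-k}}\big).$$
The *band estimator* $\hat F(\cdot\mid x)$ is the distribution function that puts equal mass on the $2^L-1$ values $\bar s_p(x)$, $p\in G_L\setminus\{0,1\}$. It does not use $\varepsilon$.

**Theorem 1** *If Assumptions B.1–B.2 hold, the band estimator has the following properties.*

*(i) With probability at least $1-\alpha$, for all $\delta$ with $12\varepsilon+4/n\le\delta\le1/2$,*
$$\mu\{x:\Delta(x)>\delta\log_2(4/\delta)\}\le\frac{768\,L\,\eta^2}{\delta^2}.$$

*(ii) If $\alpha=1/n$ then, for a universal constant $C$,*
$$\mathbb E\int\Delta\,d\mu\le C\left[\sqrt{\frac dn}\,(\ln n)^2+\varepsilon\ln\frac e\varepsilon\right],$$
*where the second term is zero when $\varepsilon=0$.*

*Moreover:*

*(iii) If $\mathscr S$ is a linear space of dimension $d\le n$, then $R_n(\mathscr Q(\mathscr S))\ge\frac1{12}\sqrt{d/n}$.*

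The model $\mathscr Q(\mathscr S)$ is infinite-dimensional, and $p\mapsto q_p$ need not even be continuous. The rate is nonetheless nearly parametric for the following reason. A band of probability $w$ has sampling variance of order $w$. Hence, for $\delta$ at most of order $w$, (1) allows the error to rise by $\delta$ across the band, from any given value, only on a set of covariates of mass $O(w\eta^2/\delta^2)$. There are $1/w$ such bands, so their number cancels.

The criterion is related to regression depth (Rousseeuw and Hubert 1999), multiscale sign tests (Dümbgen and Johns 2004) and the comparison sets of Yatracos (1985). The dyadic decomposition is that of the classical Rademacher–Menshov inequality. The new step is to test bands on sets defined by both of their endpoints.

For linear $\mathscr S$, the sets $W$ are intersections of two half-spaces, and a candidate enters (1) only through the signs of its residuals. Dynamic programming over the dyadic intervals then computes the estimator in $n^{O(d)}$ operations. We do not claim an efficient algorithm for large $d$.

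Continuity of the outcome matters. If $Y$ is binary with a success probability increasing in a scalar $x$, all conditional quantiles are indicators of half-lines. Estimating the CDF is then monotone regression, which has the familiar cube-root rate.

## 4 Comparisons

### 4.1 Uniform consistency

We now use the same class of functions in both models, under the following assumption.

**C.1:** The class $\mathscr H$ is convex, contains the zero function and is closed under the addition of constants.

For $\rho>0$, a *$\rho$-ladder of length $N$* consists of points $x_1,\dots,x_N$ and functions $h_1,\dots,h_N\in\mathscr H$ with
$$h_j(x_i)\ge\rho\quad\text{for }i\le j,\qquad h_j(x_i)\le-\rho\quad\text{for }i>j.$$
Let $\ell(\rho)$ be the supremum of the lengths of $\rho$-ladders. This is a margin version of the threshold dimension, which comes from Shelah's order property and is closely tied to online learning (see Alon et al. 2019).

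**Theorem 2** *If Assumption C.1 holds, then:*

*(i) $\mathscr Q(\mathscr H)$ is learnable if and only if the linear span of $\mathscr H$ is finite-dimensional.*

*(ii) $\mathscr D(\mathscr H)$ is learnable if and only if $\ell(\rho)<\infty$ for every $\rho>0$.*

Neither condition implies the other. For the 1-Lipschitz functions on $[0,1]$, the points of a $\rho$-ladder are at least $2\rho$ apart. So the DR model is learnable, while the QR model is not. For linear specifications the conclusion is reversed.

**Corollary 1** *Let $\mathscr H$ be a linear space of dimension $d$ that contains the constants and a function taking infinitely many values. Then, for all $n\ge2$,*
$$R_n(\mathscr Q(\mathscr H))\le C\sqrt{d/n}\,(\ln n)^2,\qquad R_n(\mathscr D(\mathscr H))\ge1/2.$$
*Further, for each $p\in(0,1)$ and every estimator $\hat q$ of the $p$th conditional quantile,*
$$\sup_{P\in\mathscr D(\mathscr H)}\mathbb E\int|F(\hat q(x)\mid x)-p|\,d\mu(x)\ge\tfrac12\min(p,1-p).$$

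In the linear DR model, each function $F(y\mid\cdot)$ can be estimated uniformly well in $L^1(\mu)$, because it lies in a bounded VC-subgraph class. It is the inversion that fails. When slopes are large, different covariate values occupy different ranges of $y$, and the model does not link the shapes on those ranges.

There is no conflict with the pointwise results of Leorato and Peracchi (2015), since the unfavorable distributions change with $n$.

### 4.2 Asymptotic relative efficiency

We next fix the distribution and consider linear specifications with a vector $\boldsymbol X$ of $d$ known transformations of $X$.

**C.2:** The vector $\boldsymbol X$ includes the constant one, $M=\mathbb E\,\boldsymbol X\boldsymbol X^\top$ is finite and nonsingular, and the conditional density $f(\cdot\mid x)$ is positive and continuous on $\mathbb R$.

For a logistic or normal link $G$ with density $g$, put
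$$\omega(p)=\frac{g(G^{-1}(p))^2}{p(1-p)},\qquad H(y)=\mathbb E\big[\omega(F(y\mid X))\,\boldsymbol X\boldsymbol X^\top\big].$$
Under correct specification and the usual regularity conditions, the direct DR estimator of the CDF at $y=Q(p\mid x)$ has asymptotic variance
$$\mathbb V_D(p\mid x)=p(1-p)\,\omega(p)\,\boldsymbol x^\top H(Q(p\mid x))^{-1}\boldsymbol x \tag{2}$$
(Chernozhukov, Fernández-Val and Melly 2013).

This estimator is the maximum likelihood estimator at each cutoff. Its QR counterpart is the efficient estimator at each level, which weights the observations by $f_p(x)=f(Q(p\mid x)\mid x)$ (Newey and Powell 1990; Koenker 2005, Section 5.3). In a location model these weights are constant. Under correct specification and the corresponding regularity conditions, the resulting indirect estimator of the CDF has asymptotic variance
$$\mathbb V_Q(p\mid x)=p(1-p)\,f_p(x)^2\,\boldsymbol x^\top\big[\mathbb E\,f_p(X)^2\boldsymbol X\boldsymbol X^\top\big]^{-1}\boldsymbol x, \tag{3}$$
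where the expectation is assumed finite.

We integrate each variance over covariates and levels:
$$\mathbb I=\mathbb E\int_0^1\frac{\mathbb V(p\mid X)}{p(1-p)}\,\pi(p)\,dp .$$

**C.3:** The weight $\pi$ is positive and continuous, nondecreasing on $(0,1/2]$ and nonincreasing on $[1/2,1)$.

The choices $\pi=1$ and $\pi=p(1-p)$ give the Anderson–Darling and Cramér–von Mises criteria. Taking a trace in (3) gives $\mathbb I_Q=d\int\pi$ at every distribution.

**Theorem 3** *If Assumptions C.2–C.3 hold and the link is logistic or normal, then*
$$\mathbb I_D\ \ge\ d\int_0^1\pi(p)\,dp\ =\ \mathbb I_Q .$$
*Equality holds if and only if, up to null sets, $\mathscr X$ has a finite partition such that $Y$ is independent of $X$ within each cell and the span of $\boldsymbol X$ is closed under multiplication by the cell indicators.*

The inequality concerns expression (2) and holds for every $F$ satisfying C.2. Since $\mathbb I_Q$ does not depend on $F$, the theorem compares any correct DR specification with any correct QR specification of the same dimension, for the same population or for different ones. It makes no claim about single levels, unweighted QR under heteroskedasticity, or estimators that pool cutoffs.

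The gap can be arbitrarily large. Take the logistic location model with $X$ uniform on $(0,1)$, slope $\beta>0$ and $\pi=1$. The intercept entry of $H(y)$ is at most $1/\beta$, so $\boldsymbol x^\top H(y)^{-1}\boldsymbol x\ge\beta$ by the Cauchy–Schwarz inequality. Thus $\mathbb I_D\ge\beta/6$, whereas $\mathbb I_Q=2$.

## 5 Conclusions

For a continuous outcome, a linear model for the quantiles is enough to learn the whole conditional distribution at nearly the parametric rate. A linear model for the log-odds, with a continuous regressor and unrestricted coefficients, does not even permit uniformly accurate coverage at the conditional median. The same ordering appears at each regular distribution in the integrated variances of logit or probit DR and density-weighted QR. On the other hand, some infinite-dimensional convex classes are learnable under DR and not under QR.

We do not know whether the logarithms in Theorem 1 can be removed, or whether its rate can be attained in time polynomial in both $n$ and $d$.

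## A Proofs

### Theorem 1

Steps 1–5 prove part (i). Throughout we discard the $\mu$-null set on which the inequality in B.2 fails for some $p\in G_L\setminus\{0,1\}$.

**Step 1: A uniform deviation bound.** Call a subset of $\mathscr X\times\mathbb R$ *basic* if it is the whole space or has one of the forms
$$\{y\le s(x)\},\quad\{y>s(x)\},\quad\{s(x)\ge q_r(x)\},\quad\{s(x)\le q_r(x)\},$$
with $s\in\mathscr S$ and $r\in G_L\setminus\{0,1\}$. Strict and weak subgraphs have the same VC dimension, as one sees by slightly moving the heights of a finite shattered set. So, for fixed $r$, each of the four families has VC dimension at most $d$.

By Sauer's lemma and $2^L\le2n$, the basic sets have at most $4n(2n+1)^d+1\le(2n+1)^{d+2}$ traces on any $2n$ points. The class $\mathscr A$ of intersections of four basic sets therefore has at most $S=(2n+1)^{4d+8}$ traces.

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) state that each of
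$$\sup_{A\in\mathscr A}\frac{P(A)-P_n(A)}{\sqrt{P(A)}},\qquad\sup_{A\in\mathscr A}\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}$$
exceeds $\eta$ with probability at most $4Se^{-n\eta^2/4}=\alpha/2$. Hence, with probability at least $1-\alpha$,
$$\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le\eta\qquad\text{for all }A\in\mathscr A. \tag{4}$$
We fix a sample for which (4) holds.

**Step 2: The smallest slack is at most $2\varepsilon$.** Consider the candidate $s_p=q_p$ and a dyadic interval of length $w$. For any $a,b\in\mathscr S$, the sets $W$ and $W\cap B$ belong to $\mathscr A$. Since $W$ restricts only $x$, B.2 gives $P(W\cap B)\le(w+2\varepsilon)P(W)$.

If $w+2\varepsilon\le1$, two applications of (4) give (1) with $\kappa=2\varepsilon$. If $w+2\varepsilon>1$, that inequality is trivial. So the selected candidate $(\hat s_p)$ also satisfies (1) with $\kappa=2\varepsilon$.

**Step 3: One band.** Put $u_p(x)=F(\hat s_p(x)\mid x)$, with $u_0=0$ and $u_1=1$. Let $[p,p']$ be a dyadic interval of length $w$, let $\delta\ge12\varepsilon+4/n$, and let $v,v'$ be real numbers with $v'-v=w+\delta$. We claim that
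$$\mu\{u_p\le v,\ u_{p'}\ge v'\}\le\frac{256\,\eta^2(w+\delta)}{\delta^2}. \tag{5}$$

The set is empty unless $0\le v<v'\le1$, so assume this. Then $w+2\varepsilon\le1$. Let $r$ be the smallest multiple of $2^{-L}$ strictly above $v+\varepsilon$, and $r'$ the largest strictly below $v'-\varepsilon$. Then $r'-r\ge w+\delta-2\varepsilon-2/n>0$, so $0<r<r'<1$.

Form $W$ and $B$ from $(\hat s_p)$ with $a=q_r$ and $b=q_{r'}$. Both $W$ and $W\cap B$ belong to $\mathscr A$. By B.2, $F(q_r(x)\mid x)>v$ and $F(q_{r'}(x)\mid x)<v'$. So every $x$ in the set in (5) satisfies the two inequalities defining $W$, and it suffices to bound $P(W)$.

At every $x$ satisfying those inequalities, the conditional probability of $B$ is at least
$$r'-r-2\varepsilon\ \ge\ w+\delta-4\varepsilon-2/n\ \ge\ w+2\varepsilon+\delta/2.$$
Using (4), Step 2 and (4) again,
$$\sqrt{(w+2\varepsilon+\delta/2)P(W)}\le\sqrt{P(W\cap B)}\le\sqrt{(w+2\varepsilon)P(W)}+4\eta.$$
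Since $\sqrt{w+2\varepsilon+\delta/2}-\sqrt{w+2\varepsilon}\ge\delta/(4\sqrt{w+\delta})$, this proves (5).

**Step 4: Chaining.** Let $\delta$ be as in part (i) and put $K=\lceil\log_2(1/\delta)\rceil$. Then $1\le K\le L$ and $\delta/2<2^{-K}\le\delta$. Write $e_p=u_p-p$, so that $e_0=e_1=0$. Call $x$ *good* if $|e_p(x)|\le k\delta$ for all $k\le K$ and all $p\in G_k$.

If $x$ is not good, let $k\geq 1$ be the first index at which this fails, and put $w=2^{-k}$. For some $p\in G_k\setminus G_{k-1}$, the point $x$ lies in one of the sets
$$\{e_{p-w}\le(k-1)\delta,\ e_p\ge k\delta\},\qquad\{e_p\le-k\delta,\ e_{p+w}\ge-(k-1)\delta\}.$$
Both have the form in (5). For each $k$ there are $2^k$ such sets, and $w+\delta\le3w$. Therefore
$$\mu\{x\text{ is not good}\}\le\sum_{k=1}^K2^k\,\frac{768\,\eta^2\,2^{-k}}{\delta^2}\le\frac{768\,L\,\eta^2}{\delta^2}.$$

**Step 5: Inversion.** By construction, $\bar s_p(x)$ is nondecreasing in $p$. Put $\bar e_p(x)=F(\bar s_p(x)\mid x)-p$. For $p\in G_k\setminus G_{k-1}$ and $w=2^{-k}$,
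$$\bar e_p=\operatorname{median}(\bar e_{p-w}-w,\ e_p,\ \bar e_{p+w}+w).$$
It follows that $\min(e_p,\bar e_{p+w})\le\bar e_p\le\max(e_p,\bar e_{p-w})$. By induction on $k$, at a good $x$ we have $|\bar e_p(x)|\le K\delta$ for all $p\in G_K$.

Given $y$, choose consecutive $p<p'$ in $G_K$ with $\bar s_p(x)\le y<\bar s_{p'}(x)$. Then $F(y\mid x)\in[p-K\delta,\,p'+K\delta]$. Between $2^Lp$ and $2^Lp'-1$ of the $2^L-1$ fitted values are at most $y$, so $\hat F(y\mid x)\in[p,p']$. Hence $\Delta(x)\le(K+1)\delta\le\delta\log_2(4/\delta)$, which proves (i).

**Part (ii).** Let $\delta_0=\max\{12\varepsilon+4/n,\ 28\eta\sqrt L\}$. Since $\eta\ge4/n$,
$$\max\{\varepsilon,1/n\}\le\delta_0\le\max\{24\varepsilon,\ 28\eta\sqrt L\}.$$
If $\delta_0>1/2$, we use $\Delta\le1\le2\delta_0$. Otherwise put $A=\log_2(4/\delta_0)\ge3$. On the event (4), part (i) and $\Delta\le1$ give $\mu\{\Delta>A\delta\}\le\delta_0^2/\delta^2$ for all $\delta\ge\delta_0$. Integration gives $\int\Delta\,d\mu\le2A\delta_0$. In both cases,
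$$\int\Delta\,d\mu\le48\,\varepsilon\log_2(4/\varepsilon)+56\,\eta\sqrt L\,\log_2(4n).$$
For $\alpha=1/n$, $\eta$ is at most a universal multiple of $\sqrt{d\ln n/n}$. The complement of (4) adds at most $1/n$ to the expectation.

**Part (iii).** Choose points $x_1,\dots,x_d$ on which the functions in $\mathscr S$ take all values in $\mathbb R^d$, and let $X$ be uniform on them. For $\sigma\in\{-1,1\}^d$, let $Y$ given $X=x_j$ be normal with unit variance and mean $\sigma_j\nu$, where $\nu=\frac12\sqrt{d/n}$. All these laws belong to $\mathscr Q(\mathscr S)$.

Changing $\sigma_j$ changes $F(0\mid x_j)$ by $2\Phi(\nu)-1\ge2\nu/3$. The two sample distributions have Kullback–Leibler divergence $1/2$, so their total variation distance is at most $1/2$. The expected error at $(0,x_j)$, averaged over the two signs, is therefore at least $\nu/6$. Averaging over $j$ and the other signs proves the claim. ∎

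### Theorem 2

We use one lower bound for both models.

**Lemma 1** *Let $X$ be uniform on distinct points $x_1,\dots,x_N$. Let $Y^\sigma$, $\sigma\in\{-1,1\}^N$, be outcomes on the same probability space, with CDFs $F^\sigma$. Suppose there are disjoint events $E_1,\dots,E_N$ and numbers $m_1,\dots,m_N$ such that changing $\sigma_j$ leaves $Y^\sigma$ unchanged outside $E_j$ and changes $F^\sigma(m_j\mid x_j)$ by at least $c$. Then any model containing all these laws has $R_n\ge(1-n/N)\,c/2$.*

*Proof.* With probability at least $1-n\Pr(E_j)$, the event $E_j$ occurs for no observation. The data then do not depend on $\sigma_j$, so the error at $(m_j,x_j)$, averaged over $\sigma_j$, is at least $c/2$. Now average over $j$ and the other signs, and use $\sum_j\Pr(E_j)\le1$. ∎

**Part (i).** Sufficiency follows from Theorem 1. If the span is infinite-dimensional then, for every $N$, there are $N$ points on which the restrictions of $\mathscr H$ span $\mathbb R^N$. These restrictions form a convex set containing zero. This set therefore has nonempty interior and contains all vectors $(m_j+\sigma_j\rho)_{j\le N}$, for some $m\in\mathbb R^N$ and $\rho>0$.

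On $E_j=\{X=x_j\}$ put $Y^\sigma=m_j+\sigma_j\rho+U$, with $U$ independent of $X$ and uniform on $(-\rho,\rho)$. These laws belong to $\mathscr Q(\mathscr H)$, and Lemma 1 applies with $c=1$. Letting $N\to\infty$ gives $R_n\ge1/2$.

**Part (ii), necessity.** We first record a consequence of Lemma 1. Suppose that, for arbitrarily large $N$, the model $\mathscr D(\mathscr H)$ contains a law with $X$ uniform on $N$ points, and there are disjoint bounded open intervals $I_j$ with
$$\Pr\{Y\in I_j\mid X=x_j\}>c,\qquad j=1,\dots,N. \tag{6}$$
We show that then $R_n\ge c/2$ for all $n$.

Choose $a_j<m_j<b_j$ in $I_j$ with $F(b_j\mid x_j)-F(a_j\mid x_j)\ge c$. Let $T_\sigma$ be an increasing homeomorphism of $\mathbb R$ that is the identity outside the $I_j$. On $I_j$ let it depend only on $\sigma_j$, sending $a_j$ to $m_j$ if $\sigma_j=-1$ and $b_j$ to $m_j$ if $\sigma_j=1$. The outcome $Y^\sigma=T_\sigma(Y)$ has CDF $F(T_\sigma^{-1}(y)\mid x)$, so its law is in the model. Apply Lemma 1 with $E_j=\{Y\in I_j\}$ and let $N\to\infty$.

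Now suppose $\ell(\rho)=\infty$. We verify (6) for any $c<\Lambda(2\rho)-\Lambda(\rho)$. Fix $N\ge2$ and put $\delta=\rho/(3N)$. In a long $\rho$-ladder, color each triple of indices $i<j<k$ as follows:

- color 1 if $|h_i(x_j)-h_i(x_k)|>\delta$;
- otherwise, color 2 if $|h_k(x_i)-h_k(x_j)|>\delta$;
- otherwise, color 3.

By Ramsey's theorem, there are arbitrarily large sets of indices whose triples all have one color.

*Colors 1 and 2.* The function with the smallest or the largest index, call it $h$, takes pairwise $\delta$-separated values at the remaining points. If the index set is large enough, $N$ of these values are pairwise at least $2\rho$ apart. Relabel the corresponding points as $x_1,\dots,x_N$ and take
$$F(y\mid x)=\Lambda(y+h(x)),\qquad I_j=(-h(x_j)-\rho,\,-h(x_j)+\rho). \tag{7}$$
The probability in (6) is $\Lambda(\rho)-\Lambda(-\rho)>c$.

*Color 3.* Take indices $k_1<\dots<k_{2N}$ in the set, and put $z_i=x_{k_{2i-1}}$ and $g_j=h_{k_{2j}}$. The values $g_j(z_i)$ are at least $\rho$ for $i\le j$ and at most $-\rho$ for $i>j$. Within each of these two groups they differ by at most $\delta$. Define $\tilde g_0=0$, $\tilde g_N=2\rho$ and
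$$\tilde g_j=\frac{2\rho\,(g_j-g_j(z_N))}{g_j(z_1)-g_j(z_N)},\qquad0<j<N.$$
The scale factor is at most one, so $\tilde g_j\in\mathscr H$ by C.1. Also $|\tilde g_j(z_i)-2\rho\,\mathbb 1\{i\le j\}|\le\delta$.

The functions $h^*_j=\tilde g_j+3j\delta$ are therefore strictly increasing in $j$ at every $z_i$. Define $h^*_y$ by linear interpolation for $y\in[0,N]$, by $h^*_0+y$ for $y<0$, and by $h^*_N+y-N$ for $y>N$. Then $h_y^*\in\mathscr H$, and $\Lambda(h^*_y(z_i))$ is a continuous distribution function in $y$. Since $h^*_{j-1}(z_j)\le\rho$ and $h^*_j(z_j)\ge2\rho$, condition (6) holds at the points $z_j$ with $I_j=(j-1,j)$.

**Part (ii), sufficiency.** Suppose $\ell(\rho)<\infty$ for all $\rho>0$.

*One cutoff.* A class of $[0,1]$-valued functions is uniformly Glivenko–Cantelli if, for every $\gamma>0$, there is a bound on the size of the sets that it shatters with margin $\gamma$ around a common level (Alon et al. 1997). If $\Lambda\circ\mathscr H$ shatters $N$ points in this way around the level $v$, then subtracting $\Lambda^{-1}(v)$ gives a $4\gamma$-ladder of length $N$, because $(\Lambda^{-1})'\ge4$. So $\Lambda\circ\mathscr H$ is uniformly Glivenko–Cantelli.

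By symmetrization and contraction, the same holds for the associated class of squared losses. Let $\tilde F_y$ be a least squares fit of $\mathbb 1\{Y_i\le y\}$ over $\Lambda\circ\mathscr H$, to tolerance $1/n$. Then
$$\mathbb E\int|\tilde F_y(x)-F(y\mid x)|\,d\mu(x)\le r_n,$$
where $r_n\to0$ does not depend on $y$ or on $P\in\mathscr D(\mathscr H)$.

*Few cutoffs matter.* Fix $t=2/k$, with $k\ge3$ an integer, and a law in the model. Call a compact interval *heavy* if it has conditional probability at least $t$ at some $x\in\mathscr X_0$. Take $N$ disjoint heavy intervals $[a_j,b_j]$ in increasing order, with corresponding points $x_j$.

Each interval $[F(a_j\mid x_j),F(b_j\mid x_j)]\subset(0,1)$ contains one of the form $[l/k,(l+1)/k]$. At least $N/k$ indices share the same $l$. For these indices, monotonicity gives $F(b_j\mid x_i)\ge(l+1)/k$ if $i\le j$, and $F(b_j\mid x_i)\le l/k$ if $i>j$. After subtraction of a common constant, the functions $h_{b_j}$ form a $t$-ladder. Thus $N\le K(t):=k\,\ell(t)$.

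A family of compact intervals with at most $K$ pairwise disjoint members can be pierced by $K$ points. For finite families this follows by repeatedly taking the smallest right endpoint among the unpierced intervals, and the general case follows from the compactness of $[-\infty,\infty]^K$. So there is a set $Z$ of at most $K(t)$ points such that every open interval avoiding $Z$ has conditional probability at most $t$ at every $x\in\mathscr X_0$.

*The estimator.* Use $Y_1,\dots,Y_m$ as cutoffs, and compute $\tilde F_{Y_1},\dots,\tilde F_{Y_m}$ from the other $n-m$ observations. Set $\hat F(y\mid x)=0$ below the smallest cutoff and $\hat F(y\mid x)=1$ from the largest onwards. In between, set
$$\hat F(y\mid x)=\max\{\tilde F_{Y_j}(x):j\le m,\ Y_j\le y\}.$$
Then $\Delta(x)$ is at most the largest error at a cutoff plus the largest conditional probability of the $m+1$ gaps that the cutoffs define.

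A gap avoiding $Z$ has conditional probability at most $t$. The gap containing a given point has expected marginal probability at most $2/(m+1)$. Therefore
$$R_n(\mathscr D(\mathscr H))\le m\,r_{n-m}+t+\frac{2K(t)}{m+1}.$$
Let $n\to\infty$, then $m\to\infty$, then $t\to0$. ∎

### Corollary 1

The upper bound is Theorem 1(ii). For the lower bounds, multiply a function with infinitely many values by a large constant. Construction (7) is then available for all $N$ and $\rho$, so (6) holds for every $c<1$. This gives $R_n\ge1/2$.

For the last claim, note that $F^\sigma(m_j\mid x_j)$ is at most $1-c$ for one value of $\sigma_j$ and at least $c$ for the other. Whichever side of $m_j$ the estimate $\hat q(x_j)$ lies on, its coverage error is at least $\min(p,1-p)-(1-c)$ for one of the two values. Average as in Lemma 1, then let $N\to\infty$ and $c\to1$. ∎

### Theorem 3

We move all conditional distributions towards a common one by adding the same function to their quantiles. Up to scale, this is the displacement interpolation of McCann (1997). We show that a truncated version of $\mathbb I_D$ decreases along this path.

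**Step 1: The link.** The function $\omega$ is symmetric about $1/2$, and $\ln\omega$ is strictly concave. For the logistic link this is clear, as $\omega(p)=p(1-p)$. For the normal link, put $z=\Phi^{-1}(p)$ and $r(z)=\phi(z)/(1-\Phi(z))$. Differentiation gives
$$\phi(z)^2(\ln\omega)''(p)=r(z)^2+r(-z)^2-2(1+z^2).$$
The variance $1+zr(z)-r(z)^2$ of a truncated normal is positive, so $r(z)<(z+\sqrt{z^2+4})/2$ for all real $z$ (Birnbaum 1942). Hence $r(z)^2+r(-z)^2<z^2+2$, and the right-hand side above is negative.

It follows from C.3 that $\psi=\omega'/(\pi\omega)$ is strictly decreasing. It is positive before $1/2$ and negative after.

**Step 2: Truncation.** For $m\geq 3$, let $\chi_m:(0,1)\to[0,1]$ be continuous, with compact support, and equal to one on $[1/m,1-1/m]$. Define
$$v_m=\chi_m\pi\omega,\qquad\omega_m(p)=\omega(1/2)+\int_{1/2}^p\chi_m\,\omega' .$$
Then $\omega\le\omega_m\le\omega(1/2)$, and $\omega_m\to\omega$ pointwise. For fixed $m$, the function $\omega_m$ is bounded away from zero and has the bounded derivative $\omega_m'=\psi v_m$.

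For $t\ge0$, let $Q_t(p\mid x)=Q(p\mid x)+tp$. Denote the corresponding CDF and density by $F_t$ and $f_t$, and note that $0<f_t\le1/t$ for $t>0$. Put
$$H_{m,t}(y)=\mathbb E\big[\omega_m(F_t(y\mid X))\,\boldsymbol X\boldsymbol X^\top\big],$$
$$I_m(t)=\mathbb E\int_0^1v_m(p)\,\boldsymbol X^\top H_{m,t}(Q_t(p\mid X))^{-1}\boldsymbol X\,dp.$$
For fixed $m$, the matrices $H_{m,t}(y)$ lie between two positive multiples of $M$. So $I_m$ is continuous on $[0,\infty)$ by dominated convergence. Also $I_m(0)\le\mathbb I_D$, because $v_m\le\pi\omega$ and $H_{m,0}\ge H$.

**Step 3: The end of the path.** Given $x,x'$ and $p$, put $y=Q_t(p\mid x)$ and $p'=F_t(y\mid x')$. Then
$$Q(p'\mid x')+tp'=Q(p\mid x)+tp. \tag{8}$$
By monotonicity, $|p'-p|\le|Q(p\mid x)-Q(p\mid x')|/t$. So $H_{m,t}(Q_t(p\mid x))\to\omega_m(p)M$ as $t\to\infty$, and
$$I_m(\infty)=d\int_0^1\frac{v_m}{\omega_m}.$$
Since $v_m/\omega_m\le\pi$, this tends to $d\int\pi$ as $m\to\infty$.

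**Step 4: Monotonicity.** Differentiating (8) for $t>0$ gives $dp'/dt=(p-p')f_t(y\mid x')$. With $X'$ an independent copy of $X$,
$$-I_m'(t)=\mathbb E\int_0^1v_m(p)\,\omega_m'(p')\,(p-p')\,f_t(y\mid X')\big(\boldsymbol X^\top H_{m,t}(y)^{-1}\boldsymbol X'\big)^2dp .$$
Differentiation under the integrals is justified by a bound of the form $C_m\|\boldsymbol X\|^2\|\boldsymbol X'\|^2/t$.

Change the variable from $p$ to $y$, use $\omega_m'=\psi v_m$, and symmetrize in $X$ and $X'$. This gives
$$-I_m'(t)=\frac12\int_{\mathbb R}\mathbb E\Big[A_{m,t}\,\big(\psi(p')-\psi(p)\big)(p-p')\big(\boldsymbol X^\top H_{m,t}(y)^{-1}\boldsymbol X'\big)^2\Big]dy, \tag{9}$$
where now $p=F_t(y\mid X)$, $p'=F_t(y\mid X')$ and
$$A_{m,t}=v_m(p)\,v_m(p')\,f_t(y\mid X)\,f_t(y\mid X').$$
The integrand is nonnegative because $\psi$ is decreasing. Therefore
$$\mathbb I_D\ge I_m(\infty)+\int_0^\infty\big(-I_m'(t)\big)\,dt\ge I_m(\infty). \tag{10}$$
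Letting $m\to\infty$ proves the inequality.

**Step 5: Equality.** Suppose $\mathbb I_D=d\int\pi$. As $m\to\infty$, $A_{m,t}$ has a positive limit, and $H_{m,t}(y)$ tends to the positive definite matrix $H_t(y)=\mathbb E[\omega(F_t(y\mid X))\boldsymbol X\boldsymbol X^\top]$. Since $\psi$ is strictly decreasing, Fatou's lemma in (9) and (10) shows that, for almost all $(t,y)$,
$$\big(F_t(y\mid X)-F_t(y\mid X')\big)\,\boldsymbol X^\top H_t(y)^{-1}\boldsymbol X'=0\quad\text{almost surely}.$$

Multiply by $\omega(F_t(y\mid X'))\boldsymbol X'^\top$ and integrate over $X'$. This shows that the components of $F_t(y\mid X)\boldsymbol X$ lie in the span $\mathscr V\subset L^2(\mu)$ of the regressors. As $\mathscr V$ is closed and $F_t(y\mid x)$ is bounded and continuous in $(t,y)$, the same holds at $t=0$ for every $y$.

Thus each $F(y\mid\cdot)$ belongs to the algebra $\{\xi\in L^\infty(\mu):\xi\mathscr V\subset\mathscr V\}$. This algebra is contained in $\mathscr V$, since $1\in\mathscr V$, and so is finite-dimensional. Each of its elements satisfies a polynomial equation and hence takes finitely many values. The indicators of its level sets are polynomials in that element. So the algebra is spanned by the indicators of a finite partition, and this partition has the stated properties.

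Conversely, given such a partition, choose a basis of $\mathscr V$ whose elements are each supported on one cell. Then $H(y)$ and $M$ are block diagonal, and
$$\omega(p)\,\boldsymbol x^\top H(Q(p\mid x))^{-1}\boldsymbol x=\boldsymbol x^\top M^{-1}\boldsymbol x.$$
The right-hand side has expectation $d$, so equality holds. ∎
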